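\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\mis}{\mathsf{mis}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Rep}{\sharp\mathsf{Repairs}}
\newcommand{\RF}{\mathsf{RelFreq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Dynamic Programming Suffices for Approximate Counting\\ of Database Repairs under Binary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The repairs of an inconsistent database are its maximal consistent subsets, and the fraction of repairs that entail a query measures how far the query can be trusted. For functional dependencies with a left-hand side chain, this fraction is known to admit a fully polynomial-time randomized approximation scheme (FPRAS). That scheme relies on counting the repairs exactly. We show that exact counting is not needed. Suppose that every violation involves at most two facts. Then any pure dynamic program, that is, any $(\max,+)$-circuit, for the maximum weight of a repair can be turned, with polynomial overhead, into an almost uniform sampler of repairs and an approximation scheme for the number of repairs that entail a fixed union of conjunctive queries. In particular, we obtain an FPRAS for counting maximal independent sets in chordal graphs, where exact counting is $\sharp$P-complete, and in $P_6$-free graphs. The transfer fails for constraints with four atoms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
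We then determine its scope for all denial constraints with at most two atoms and comparisons $=$ and $\neq$. If the conflict graphs exclude some induced path, then polynomial-size circuits can be constructed, and there is an FPRAS. Otherwise, circuits of exponential size are needed, and counting repairs exactly is $\sharp$P-complete. It is decidable which case holds.
\end{abstract}

\section{Introduction}

Integrity constraints describe what correct data looks like. Data that is merged from several sources, or extracted automatically, routinely violates them, and there is often no way to tell which facts are at fault. One still wants to query such data, and to know how much confidence each answer deserves.

\subsection{Denial Constraints and Database Repairs}

Consistent query answering~\cite{ABC} evaluates a query over all the \emph{repairs} of a database. For denial constraints, which forbid combinations of facts, the repairs are the maximal consistent subsets~\cite{CM}. We are mainly concerned with \emph{binary} denial constraints, which forbid single facts or pairs of facts. They include functional dependencies (FDs), conditional FDs~\cite{CFD}, exclusion dependencies, and two-tuple rules with order comparisons. They also capture the conflicts induced by DL-Lite ontologies~\cite{DLLite}. Under binary constraints, the repairs are the maximal independent sets of the \emph{conflict graph}.

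\begin{example}\label{ex:oncall}
Consider the relations $\mathit{Status}(\mathrm{person},\mathrm{value})$ and $\mathit{OnCall}(\mathrm{first},\mathrm{second})$ with three rules: a person has at most one status, there is at most one $\mathit{OnCall}$ fact, and nobody with status $\mathtt{leave}$ occurs in that fact.

Given a graph $F$ with $n$ vertices and $m$ edges, take the facts $\mathit{Status}(v,\mathtt{leave})$ and $\mathit{Status}(v,\mathtt{active})$ for every vertex $v$, and one fact $\mathit{OnCall}(u,v)$ for every edge. There are $m2^{n-2}$ repairs with an $\mathit{OnCall}$ fact. In every other repair, maximality demands that each candidate pair has a member on leave. These repairs therefore correspond to the vertex covers of $F$, and counting repairs is $\sharp$P-hard~\cite{Val}. \hfill$\blacksquare$
\end{example}

\subsection{Counting Database Repairs}

The \emph{relative frequency} of a query is the fraction of repairs that entail it. The following is known about the underlying counting problems.

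\begin{itemize}
\item Livshits, Kimelfeld and Wijsen~\cite{LKW} showed that repairs under FDs can be counted in polynomial time if the FDs have a left-hand side (LHS) chain, up to equivalence. The problem is $\sharp$P-complete otherwise. The tractable sets are those whose conflict graphs are always $P_4$-free, where $P_t$ is the path with $t$ vertices.

\item Calautti, Livshits, Pieris and Schneider~\cite{CLPS} gave an FPRAS for the number of repairs that entail a conjunctive query under FDs with an LHS chain. Its core is a uniform sampler for the maximal independent sets of $P_4$-free graphs, guided by exact counts. They also showed that two FDs can rule out an FPRAS, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\item Counting maximal independent sets is $\sharp$P-complete in chordal graphs~\cite{OUU}, by a construction that Example~\ref{ex:oncall} adapts. In bipartite graphs, approximating their number is as hard as approximating $\sharp$SAT~\cite{GGL}. For arbitrary graphs there are exponential-time schemes~\cite{CGMW}.
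\end{itemize}

\subsection{Main Research Questions}

On the island of approximability found in~\cite{CLPS}, the total number of repairs is always computable exactly. In Example~\ref{ex:oncall} it is not, although a repair of maximum weight is easy to find there: try every choice of the on-call pair, and treat the persons independently. Finding such optimal repairs is a well-studied task~\cite{LKR}, and there is a large supply of dynamic programs for maximum weight independent sets.

\medskip
\noindent\emph{\textbf{Research Question 1:} Can a dynamic program for optimal repairs be used to sample and approximately count all repairs, even when exact counting is intractable?}

\medskip
\noindent\emph{\textbf{Research Question 2:} Can we tell, by inspecting the constraints, whether an efficient dynamic program exists?}

\subsection{Summary of Contributions}

\begin{itemize}
\item We answer Question 1 positively for binary constraints (Theorem~\ref{thm:main}). Given a $(\max,+)$-circuit for the maximum weight of an independent set of a graph, we approximately count and sample the maximal independent sets in time polynomial in the size of the circuit. This yields relative approximations of the frequency of every fixed union of conjunctive queries.

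As a consequence, there is an FPRAS on chordal graphs, graphs of bounded tree-independence number, classes with polynomially many minimal separators, and $P_6$-free graphs. On $P_t$-free graphs, for every fixed $t$, there is a quasi-polynomial scheme (Corollary~\ref{cor:classes}). We are not aware of an earlier FPRAS even for chordal graphs. For constraints with four atoms, the answer to Question 1 is negative unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition~\ref{pro:four}).

\item We answer Question 2 for all binary denial constraints with constants, $=$ and $\neq$ (Theorem~\ref{thm:class}). The criterion is decidable: the conflict graphs must be $P_t$-free for some $t$. If they are, there is an FPRAS for every union of conjunctive queries. This case contains the LHS chains of~\cite{CLPS}, and also $\sharp$P-hard cases such as Example~\ref{ex:oncall}. If they are not, the circuits need exponential size and exact counting is $\sharp$P-complete. We make no claim about approximability in the second case.
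\end{itemize}

The algorithm propagates samples through a circuit, in the tradition of~\cite{ACJR}. The reuse of dependent samples, canonical derivation trees, and a second-moment analysis over shared subtrees come from the FPRAS of Meel and de Colnet for DNNF circuits~\cite{MdC}. Individual sampling rates are used in~\cite{CFG}, and our rounding step is threshold sampling~\cite{DLT}.

The circuit algorithms count all the sets that a circuit produces. They do not apply to repairs directly, since the repairs may have no small DNNF circuit. In Example~\ref{ex:oncall}, such a circuit would give one for the vertex covers of $F$, which requires exponential size~\cite{BCMS}. The new step is to discard, at each gate, the sets that are not maximal locally, and to charge the sampling error to the maximal independent sets of an induced subgraph, which are never counted.

\para{Roadmap.} Sections~\ref{sec:prelim} and~\ref{sec:problems} fix the notation and the problems. Section~\ref{sec:circuits} introduces repair circuits. Question 1 is treated in Section~\ref{sec:approx} and Question 2 in Section~\ref{sec:class}. Section~\ref{sec:concl} concludes.

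\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases, Queries and Constraints.}
Fix a finite relational schema and a countably infinite set of values. A \emph{fact} is an expression $R(a_1,\dots,a_k)$, and a \emph{database} is a finite set of facts. We write $\val(\cdot)$ for the set of values in a fact or a database.

A \emph{conjunctive query} is an existentially quantified conjunction of relational atoms and comparisons, in which every variable occurs in a relational atom. Constants are allowed, and a comparison may be any polynomial-time predicate. A \emph{UCQ} is a finite disjunction of conjunctive queries. We treat Boolean queries, since a candidate answer can be substituted for the free variables.

A \emph{denial constraint} is the negation of a conjunctive query with at least one relational atom. It is \emph{binary} if it has at most two relational atoms, and \emph{equality-based} if its only comparisons are $=$ and $\neq$. Sets $\Sigma$ of constraints are finite.

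\para{Database Repairs.}
A \emph{repair} of $D$ is a maximal subset of $D$ that satisfies $\Sigma$. A fact that violates $\Sigma$ on its own is in no repair, and we disregard such facts throughout. For binary $\Sigma$, two distinct facts \emph{conflict} if together they violate $\Sigma$. The \emph{conflict graph} $G_D$ has vertex set $D$, and its edges are the conflicting pairs.

For a graph $G$, let $\mis(G)$ be the family of its maximal independent sets, and let $z(G)=|\mis(G)|$. Thus $\mis(G_D)$ is the set of repairs of $D$. We write $G[W]$ for the subgraph induced by $W$, and $N(W)$ for the set of vertices outside $W$ with a neighbor in $W$. Two vertex sets are \emph{separated} if they are disjoint and no edge joins them. In that case $z(G[W\cup W'])=z(G[W])\,z(G[W'])$. A graph is \emph{$P_t$-free} if it has no induced path with $t$ vertices.

The first item below is folklore, and underlies the enumeration algorithm of~\cite{TIAS}.

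\begin{lemma}\label{lem:mono}
Let $W$ be a set of vertices of $G$, and let $A\subseteq W$.
\begin{enumerate}
\item $z(G[W])\le z(G)$.
\item At most $z(G)/z(G[W])$ sets $I\in\mis(G)$ are such that $I\cap W=A$ and $I\setminus W$ is separated from $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), extend each member of $\mis(G[W])$ to a member of $\mis(G)$. Intersecting with $W$ recovers the original set, so this map is injective.

For (2), let $W'$ be the set of vertices outside $W\cup N(W)$. For every $I$ as in the statement, $I\setminus W\subseteq W'$. Moreover, $I\setminus W$ is maximal in $G[W']$, since $A$ has no neighbor in $W'$. There are thus at most $z(G[W'])$ such sets, and $z(G[W])\,z(G[W'])=z(G[W\cup W'])\le z(G)$ by (1).
\end{proof}

\section{Problems of Interest}\label{sec:problems}

We study the problems of~\cite{CLPS}, for a fixed set $\Sigma$ of denial constraints and a fixed UCQ $Q$.

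\begin{center}
\fbox{\begin{tabular}{ll}
PROBLEM: & $\Rep(\Sigma,Q)$\\
INPUT: & A database $D$\\
OUTPUT: & The number of repairs of $D$ that entail $Q$
\end{tabular}}
\end{center}

The problem $\Rep(\Sigma)$ asks for the number of all repairs, and $\RF(\Sigma,Q)$ for the ratio of the two numbers. An \emph{$(\epsilon,\delta)$-approximation} of $a\ge0$ is a random value that lies in $[(1-\epsilon)a,(1+\epsilon)a]$ with probability at least $1-\delta$. An \emph{FPRAS} computes one, for given $0<\epsilon,\delta<1$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. Hardness for $\sharp$P refers to polynomial-time Turing reductions.

\section{Repair Circuits}\label{sec:circuits}

A dynamic program is called pure if its recurrences use only maximum and addition, and their shape does not depend on the weights. The standard model for such programs is the following~\cite{Juk,Kor}.

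\begin{definition}[\textbf{Repair Circuit}]
A \emph{$(\max,+)$-circuit} over a set $V$ has input gates labeled by $0$ or by a variable $x_v$ with $v\in V$, and binary gates labeled by $\max$ or $+$. Every gate has a path to the output gate. It is a \emph{repair circuit} for a graph $G$ on $V$ if, for all nonnegative weights $(x_v)_{v\in V}$, it outputs the maximum weight of an independent set of $G$. Its \emph{size} is its number of gates. \hfill$\blacksquare$
\end{definition}

Replacing the variables outside $W$ by $0$ turns a repair circuit for $G$ into one for $G[W]$.

\begin{example}\label{ex:span}
Let $\mathit{Span}(\mathrm{from},\mathrm{to})$ store annotated regions of a text. We require $\mathrm{from}<\mathrm{to}$, and forbid crossing regions, that is, facts $\mathit{Span}(a,b)$ and $\mathit{Span}(a',b')$ with $a<a'<b<b'$. Let $a_1<\dots<a_q$ be the values in $D$. Let $x_{ij}$ be the variable of $\mathit{Span}(a_i,a_j)$, or $0$ if that fact is absent. The text-book recurrence
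\[
\opt(i,i+1)=x_{i,i+1},\qquad \opt(i,j)=x_{ij}+\max_{i<k<j}\big(\opt(i,k)+\opt(k,j)\big)
\]
gives a repair circuit of size $O(q^3)$ with output $\opt(1,q)$. \hfill$\blacksquare$
\end{example}

The \emph{support} $V_g$ of a gate $g$ is the set of vertices whose variables have a path to $g$. Each gate also \emph{produces} a family $\mathcal F_g$ of subsets of $V_g$. The gate $0$ produces $\{\emptyset\}$, and the gate $x_v$ produces $\{\{v\}\}$. For a gate with inputs $g_1,g_2$, a $\max$-gate produces $\mathcal F_{g_1}\cup\mathcal F_{g_2}$, and a $+$-gate produces all the sets $A_1\cup A_2$ with $A_i\in\mathcal F_{g_i}$.

\begin{lemma}\label{lem:circuit}
In a repair circuit for $G$, the two inputs of every $+$-gate have separated supports, and the output gate produces every member of $\mis(G)$.
\end{lemma}

\begin{proof}
Under nonnegative weights, no gate has a larger value than the output. Let $g$ be a $+$-gate, and suppose that $u\in V_{g_1}$ and $v\in V_{g_2}$ are equal or adjacent. Give weight $1$ to $u$ and $v$, and $0$ to all other vertices. The optimum is $1$, but $g$ has value at least $2$, a contradiction.

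It follows by induction that every produced set is independent, and that $g$ computes the maximum weight of a set in $\mathcal F_g$. Given $I\in\mis(G)$, use its indicator vector as weights. Some set produced at the output then contains $I$, and hence equals $I$.
\end{proof}

\section{Approximate Counting}\label{sec:approx}

Our main result is the following.

\begin{theorem}\label{thm:main}
Given a graph $G$, a repair circuit for $G$ of size $s$, and $0<\epsilon,\delta<1$, the following can be computed by randomized algorithms in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$:
\begin{enumerate}
\item an $(\epsilon,\delta)$-approximation of $z(G)$;
\item a random member of $\mis(G)$, within total variation distance $\epsilon$ of uniform;
\item if $G=G_D$ for a given database $D$ and a fixed set $\Sigma$ of binary denial constraints, $(\epsilon,\delta)$-approximations for $\Rep(\Sigma,Q)$ and $\RF(\Sigma,Q)$ on $D$, for any fixed UCQ $Q$.
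\end{enumerate}
\end{theorem}

In particular, all three problems of Section~\ref{sec:problems} admit an FPRAS whenever $\Sigma$ is binary and a repair circuit for $G_D$ can be constructed in polynomial time, as in Example~\ref{ex:span}.

We derive the theorem from a procedure that returns a short weighted list of maximal independent sets. For a function $X$ on sets and a family $\mathcal A$, let $X(\mathcal A)=\sum_{I\in\mathcal A}X(I)$.

\begin{proposition}\label{pro:summary}
Given $G$ with $n\ge1$ vertices, a repair circuit of size $s$, and $0<\theta\le1/2$, a randomized procedure $\mathsf{Summary}$ runs in time polynomial in $n$, $s$ and $1/\theta$, and lists the nonzero entries of a function $X:\mis(G)\to\mathbb N$ such that, for each fixed $\mathcal A\subseteq\mis(G)$,
\[
\Pr\Big(\big|X(\mathcal A)-|\mathcal A|\big|\le\theta\, z(G)\Big)\ \ge\ 1-\theta .
\]
\end{proposition}

\subsection{Auxiliary Notions}

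\noindent\textbf{Locally Maximal Sets.}
For a gate $g$, let
\[
M_g=\mathcal F_g\cap\mis(G[V_g]),\qquad z_g=z(G[V_g]).
\]
Thus $|M_g|\le z_g$, and the gap may be large. Lemmas~\ref{lem:mono} and~\ref{lem:circuit} give the following.
\begin{itemize}
\item At an input gate, $M_g=\mathcal F_g$ and $z_g=1$. At the output gate, $M_g=\mis(G)$.
\item At a $+$-gate, $M_g$ consists of the sets $A_1\cup A_2$ with $A_i\in M_{g_i}$, and $z_g=z_{g_1}z_{g_2}$.
\item At a $\max$-gate, $z_g\ge\max(z_{g_1},z_{g_2})$. Moreover, $M_g\subseteq M_{g_1}\cup M_{g_2}$, since a subset of $V_{g_i}$ that is maximal in $G[V_g]$ is also maximal in $G[V_{g_i}]$.
\end{itemize}

We can test whether $A\in M_g$ in polynomial time, by deciding bottom-up for every gate $h$ whether $A\cap V_h\in M_h$. At a $+$-gate, this holds iff it holds for both inputs. At a $\max$-gate, it holds iff $A\cap V_h\in\mis(G[V_h])$ and it holds for an input whose support contains $A\cap V_h$.

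\para{Derivation Trees.}
An \emph{item} is a pair $(g,A)$ with $A\in M_g$. An item at an input gate has no children. At a $+$-gate, its children are $(g_i,A\cap V_{g_i})$ for $i=1,2$. At a $\max$-gate, its only child is $(g_i,A)$ for the least $i$ with $A\in M_{g_i}$.

The \emph{tree} of an item is obtained by unfolding this relation and omitting the items of empty support. For $I\in\mis(G)$, let $T(I)$ be the tree of $I$ at the output gate. As the inputs of $+$-gates have separated supports, we have:
\begin{itemize}
\item[(T1)] Incomparable items of a tree have separated supports. Hence a tree contains at most one item of each gate.
\item[(T2)] If $(g,A)\in T(I)$, then $I\cap V_g=A$, and $I\setminus A$ is separated from $V_g$.
\end{itemize}
For (T2), note that $I\setminus A$ is the union of the sets at the items that branch off the path from the root to $(g,A)$.

\subsection{The Procedure}

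Set
\[
\eta=\frac{\theta^3}{4s},\qquad N=\Big\lceil\frac{8s}{\eta\theta}\Big\rceil,\qquad L=\Big\lceil\frac{4sN}{\theta}\Big\rceil .
\]
$\mathsf{Summary}$ visits the gates in topological order. At each gate $g$, it computes a function $X_g$ on $M_g$ as follows, storing only the nonzero entries.

\begin{enumerate}
\item For $A\in M_g$, let $Y_g(A)$ be the product of $X_h(B)$ over the children $(h,B)$ of $(g,A)$. The empty product is $1$.
\item Let $\tau_g$ be the least number among $1,2,4,\dots$ that is at least $Y_g(M_g)/N$.
\item Independently for each $A$: if $Y_g(A)\ge\tau_g$, set $X_g(A)=Y_g(A)$. Otherwise, set $X_g(A)=\tau_g$ with probability $Y_g(A)/\tau_g$, and $X_g(A)=0$ with the remaining probability.
\item If $X_g$ has more than $L$ nonzero entries, or an entry above $2^n$, stop and return the zero function.
\end{enumerate}

If it does not stop early, it returns the function at the output gate. In Step 1, a set with $Y_g(A)\neq0$ is a stored set of an input, or the union of two such sets, so only $O(L^2)$ candidates need to be tested. All nonzero entries are powers of two with $O(n+\log L)$ bits, so fair coins suffice. The running time is therefore polynomial. At gates of empty support we always have $X_g(\emptyset)=1$, which is why their items can be omitted from the trees.

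\subsection{The Approximation Guarantee}

We analyze an \emph{ideal run}. It omits Step 4, and in Step 3 it uses $\min(\tau_g,b_g)$ in place of $\tau_g$, where
\[
b_g=\max(1,\eta z_g).
\]
The numbers $b_g$ serve only the analysis. Since $\eta\le1$, we have $b_{g_1}b_{g_2}\le b_g$ at a $+$-gate. At a $\max$-gate we have $b_{g_i}\le b_g$. By induction, the ideal run always satisfies
\begin{equation}\label{eq:cap}
X_g(A)\le b_g .
\end{equation}
For an item $u=(g,A)$, we write $X(u)$, $b_u$ and $z_u$ for $X_g(A)$, $b_g$ and $z_g$. For $I\in\mis(G)$, we write $X(I)$ for its value at the output gate.

Let $S(I,I')$ be the set of items of $T(I')$ that belong to $T(I)$ and have no proper ancestor in $T(I')$ that does. These items are pairwise incomparable in $T(I')$.

\begin{lemma}\label{lem:moments}
In the ideal run, $\E\,Y_g(A)=\E\,X_g(A)=1$ for every item $(g,A)$. Moreover, for all $I,I'\in\mis(G)$,
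\[
\E\big[X(I)X(I')\big]\ \le\prod_{u\in S(I,I')}b_u .
\]
\end{lemma}

\begin{proof}
Number the gates $1,\dots,s$ in the order of the visit. Conditioned on everything before gate $j$, the entries at gate $j$ are independent, and the mean of each is the product of the entries of its children.

For a rooted tree $U$ of items, let $\Phi_j(U)$ be the product of $X(u)$ over the items $u\in U$ that lie at a gate $\le j$ and whose parent, if any, lies at a gate $>j$. If $U$ is the tree of $(g,A)$, then $(\Phi_j(U))_j$ is a martingale by (T1). It starts at $1$ and ends at $X_g(A)$. This proves the first claim. The second claim for $I=I'$ follows from the first and~\eqref{eq:cap}.

Let $I\ne I'$. All descendants of a common item are common. Hence $R=T(I')\setminus T(I)$ is a subtree of $T(I')$ that contains the root, and $S(I,I')$ consists of the children of items of $R$ that lie outside $R$. Let $\beta_j$ be the product of $b_u$ over those $u\in S(I,I')$ whose parent in $R$ lies at a gate $>j$, and put
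\[
\Psi_j=\Phi_j(T(I))\cdot\Phi_j(R)\cdot\beta_j .
\]
Then $\Psi_0=\prod_{u\in S(I,I')}b_u$ and $\Psi_s=X(I)X(I')$.

Gate $j$ holds at most one item of $T(I)$ and at most one of $R$. These are distinct, so their entries are conditionally independent. The conditional mean of $\Psi_j$ is thus obtained from $\Psi_{j-1}$ by replacing $b_u$ with $X(u)$ for each $u\in S(I,I')$ whose parent in $R$ lies at gate $j$. By~\eqref{eq:cap}, it is at most $\Psi_{j-1}$. Hence $\E\,\Psi_s\le\Psi_0$.
\end{proof}

The factors $b_u$ can be exponentially large. The next lemma shows that pairs which share such items are correspondingly rare.

\begin{lemma}\label{lem:variance}
In the ideal run, $\mathrm{Var}\,X(\mathcal A)\le z(G)^2\big((1+\eta)^s-1\big)$ for every $\mathcal A\subseteq\mis(G)$.
\end{lemma}

\begin{proof}
As $b_u\le1+\eta z_u$, Lemma~\ref{lem:moments} gives
\[
\mathrm{Cov}\big(X(I),X(I')\big)\ \le\sum_{\emptyset\ne S\subseteq S(I,I')}\eta^{|S|}\prod_{u\in S}z_u .
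\]
Fix $I$ and a nonempty $S\subseteq T(I)$, and suppose that $S\subseteq S(I,I')$ for some $I'$. Let $W$ be the union of the supports of the items in $S$, and let $A$ be the union of their sets. By (T1), $z(G[W])=\prod_{u\in S}z_u$. By (T2), every such $I'$ has $I'\cap W=A$, and $I'\setminus W$ is separated from $W$. By Lemma~\ref{lem:mono}(2), there are at most $z(G)/\prod_{u\in S}z_u$ such sets $I'$. Since $|T(I)|\le s$,
\[
\sum_{I'\in\mathcal A}\mathrm{Cov}\big(X(I),X(I')\big)\ \le\ z(G)\sum_{\emptyset\ne S\subseteq T(I)}\eta^{|S|}\ \le\ z(G)\big((1+\eta)^s-1\big).
\]
It remains to sum over $I\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:summary}]
In the ideal run, $X(\mathcal A)$ has mean $|\mathcal A|$, and variance at most $2\eta s\,z(G)^2=\theta^3z(G)^2/2$. By Chebyshev's inequality, it deviates from its mean by more than $\theta z(G)$ with probability at most $\theta/2$.

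The actual run can be coupled with the ideal run so that they agree, unless one of the following happens at some gate $g$ of the ideal run.
\begin{itemize}
\item $\tau_g>b_g$. Then $\tau_g>1$, so $2Y_g(M_g)/N>\tau_g>\eta z_g$. Since $\E\,Y_g(M_g)=|M_g|\le z_g$, Markov's inequality bounds the probability of this event by $2/(N\eta)\le\theta/(4s)$.
\item $\tau_g\le b_g$, and $X_g$ has more than $L$ nonzero entries. Given any history with $\tau_g\le b_g$, the expected number of nonzero entries is at most $Y_g(M_g)/\tau_g\le N$. The probability of this event is thus at most $N/L\le\theta/(4s)$.
\end{itemize}
Entries above $2^n$ are excluded by~\eqref{eq:cap}. The two runs therefore differ with probability at most $\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Graphs without vertices are trivial. For counting it suffices to succeed with probability $3/4$, and to take the median of $O(\log(1/\delta))$ runs. Item (1) then follows with $\mathcal A=\mis(G)$ and $\theta=\epsilon/4$.

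For item (2), output $I$ with probability proportional to $X(I)$, and output any maximal independent set if $X=0$. Fix $\mathcal A$. With probability at least $1-2\theta$, the estimates for $\mathcal A$ and $\mis(G)$ are both accurate, and their ratio is then within $2\theta/(1-\theta)\le4\theta$ of $|\mathcal A|/z(G)$. The total variation distance is thus at most $6\theta$. Take $\theta=\epsilon/7$, which leaves room for simulating the last choice with fair coins.

For item (3), we use the decomposition of a union from~\cite{KLM}. Let $H_1,\dots,H_m$ be the consistent subsets of $D$ that are images of a disjunct of $Q$ under a satisfying assignment. They can be listed in polynomial time, and the answer is $0$ if $m=0$. Let $G_j$ be obtained from $G_D$ by deleting $H_j\cup N(H_j)$. The repairs that contain $H_j$ are the sets $H_j\cup I$ with $I\in\mis(G_j)$.

Let $\mathcal A_j$ consist of those $I\in\mis(G_j)$ for which $H_j\cup I$ contains no $H_i$ with $i<j$. The desired number is $a=\sum_j|\mathcal A_j|$, and $a\ge z(G_j)$ for every $j$. We have a repair circuit for each $G_j$, and membership in $\mathcal A_j$ is easy to test. Run $\mathsf{Summary}$ on each $G_j$ with $\theta=\epsilon/(4m)$, and add the estimates of the $|\mathcal A_j|$. With probability at least $3/4$, the error is at most $m\theta a\le\epsilon a$. Finally, the quotient of $(\epsilon/3,\delta/2)$-approximations of $a$ and $z(G_D)$ approximates the relative frequency.
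\end{proof}

\subsection{Islands Defined by the Conflict Graph}

The \emph{tree-independence number} of a graph is the least $k$ such that it has a tree decomposition in which no bag contains $k+1$ independent vertices. Chordal graphs are the case $k=1$.

\begin{corollary}\label{cor:classes}
The three tasks of Theorem~\ref{thm:main} can be carried out in polynomial time, with no circuit in the input, on:
\begin{enumerate}
\item graphs of tree-independence number at most $k$, for fixed $k$;
\item any class of graphs with polynomially many minimal separators;
\item $P_6$-free graphs.
\end{enumerate}
On $P_t$-free graphs with $n$ vertices, for fixed $t$, they can be carried out with an additional factor $n^{O(\log^2n)}$ in the running time.
\end{corollary}

\begin{proof}
We check that the known algorithms for these classes give repair circuits. Suppose that we have a family $\mathcal B$ of vertex sets and a constant $c$ such that every $I\in\mis(G)$ has a tree decomposition whose bags belong to $\mathcal B$ and contain at most $c$ vertices of $I$ each.

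Let $C$ be a component of $G$, or of $G-B$ for some $B\in\mathcal B$. For an independent set $J\subseteq N(C)$ with $|J|\le c$, let $\opt(C,J)$ be the maximum of $0$ and all the sums
\[
\sum_{v\in J'}x_v+\sum_{C'}\opt\big(C',(J\cup J')\cap N(C')\big).
\]
Here we range over the sets $B'\in\mathcal B$ that contain $N(C)$ and meet $C$, and over the sets $J'\subseteq B'\cap C$ such that $J\cup J'$ is independent and of size at most $c$. The sets $C'$ are the components of $G[C\setminus B']$, and they are components of $G-B'$.

By induction on $|C|$, $\opt(C,J)$ is the weight of an independent subset of $C$ with no neighbor in $J$. Conversely, fix $I\in\mis(G)$ and its decomposition, and let $C$ be a component of $G$ or of $G-B$ for a bag $B$. The bag nearest to $B$ that meets $C$ contains $N(C)$. Using it as $B'$ shows inductively that $\opt(C,I\cap N(C))$ is at least the weight of $I\cap C$. Hence the sum of $\opt(C,\emptyset)$ over the components of $G$ is a repair circuit, of size polynomial in $n^c$ and $|\mathcal B|$.

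A suitable $\mathcal B$ can be computed in polynomial time in each case. For (1), take the bags of a decomposition of independence number at most $8k$, computed by~\cite{DFGKM}. For (2), take all maximal cliques of minimal chordal completions, which can be listed in time polynomial in $n$ and the number of minimal separators~\cite{BT}. Here $c=1$, because turning the complement of $I$ into a clique gives a chordal graph, which contains a minimal completion in which $I$ is independent. For (3), the algorithm of~\cite{GKPP} computes a family that contains, for every $I\in\mis(G)$, all maximal cliques of some minimal chordal completion in which $I$ is independent.

For $P_t$-free graphs, the algorithm of~\cite{PPR}, which simplifies~\cite{GL}, either adds the optima of the components, or selects a vertex $v$ and takes the maximum of $\opt(G-v)$ and $x_v+\opt(G-v-N(v))$. It runs in time $n^{O(\log^2 n)}$, and its recursion tree is a repair circuit.
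\end{proof}

\subsection{Inapproximability with Larger Conflicts}

The circuit in Theorem~\ref{thm:main} cannot be replaced by an arbitrary optimization algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$: bipartite graphs are a counterexample~\cite{GGL}. Nor can we allow arbitrary denial constraints.

\begin{proposition}\label{pro:four}
There is a set $\Sigma$ of equality-based denial constraints, with at most four atoms each, such that:
\begin{enumerate}
\item for every database, a $(\max,+)$-circuit for the maximum weight of a repair under nonnegative weights can be constructed in polynomial time;
\item $\Rep(\Sigma)$ has no FPRAS, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The relations are $\mathit{Val}(y,b)$, $R_0(\bar c,i)$ and $R_1(\bar c,i)$, where $\bar c=(y_1,b_1,y_2,b_2,y_3,b_3)$ describes a clause. Call $\bar c$ \emph{doubled} if both $R_0(\bar c,i)$ and $R_1(\bar c,i)$ are present for some $i$. The constraints say that $y$ is a key of $\mathit{Val}$, that at most one $\bar c$ is doubled, and that a doubled $\bar c$ excludes the three facts $\mathit{Val}(y_j,b_j)$.

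For (1), take the maximum over the choice of the tuple $\bar c$, if any, that may be doubled. For each choice, add the weights of all facts $R_b(\bar c,i)$, the largest weight in each other pair, and the largest weight of a permitted $\mathit{Val}$-fact for each $y$.

For (2), take a 3CNF formula with $n$ variables and $m$ distinct clauses, each on three distinct variables. Include $\mathit{Val}(y,0)$ and $\mathit{Val}(y,1)$ for each variable. Include $R_0(\bar c,i)$ and $R_1(\bar c,i)$ for each clause $\bar c$ and $1\le i\le r$, where $r=n+2+\lceil\log_2m\rceil$.

A repair with no doubled clause contains one fact of each pair and a full truth assignment. It is maximal exactly when the assignment satisfies every clause. Each satisfying assignment thus contributes $2^{rm}$ repairs. A repair in which $\bar c$ is doubled contains all $2r$ facts of $\bar c$, so there are at most $m2^n2^{r(m-1)}\le2^{rm}/4$ repairs of this kind. An approximation with $\epsilon=1/2$ therefore decides satisfiability.
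\end{proof}

\section{Equality-Based Binary Constraints}\label{sec:class}

We now turn to Question 2. Call a set $\Sigma$ of binary constraints \emph{path-bounded} if there is a $t$ such that $G_D$ is $P_t$-free for every database $D$.

FDs with an LHS chain are path-bounded with $t=4$. The constraints of Example~\ref{ex:oncall} are path-bounded with $t=7$, since the $\mathit{OnCall}$ facts form a clique and the $\mathit{Status}$ facts form a disjoint union of cliques.

\begin{theorem}\label{thm:class}
Let $\Sigma$ be a set of equality-based binary denial constraints.
\begin{enumerate}
\item If $\Sigma$ is path-bounded, then a repair circuit for $G_D$ can be constructed in polynomial time. Hence $\Rep(\Sigma)$, $\Rep(\Sigma,Q)$ and $\RF(\Sigma,Q)$ admit an FPRAS for every UCQ $Q$.
\item Otherwise, $\Rep(\Sigma)$ is $\sharp$P-complete, and there are arbitrarily large databases $D$ for which every repair circuit has size $2^{\Omega(|D|)}$.
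\item It is decidable, given $\Sigma$, whether $\Sigma$ is path-bounded.
\end{enumerate}
\end{theorem}

The proof goes through a finite obstruction that we call a wire. Throughout this section, $K$ is the set of constants in $\Sigma$, and $d$ is the maximum arity.

\subsection{Auxiliary Notions}

Conflicts are preserved by every permutation of the values that fixes $K$ pointwise. Let $S\supseteq K$ be finite. Two facts have the same \emph{$S$-type} if a permutation that fixes $S$ pointwise maps one to the other. The number of $S$-types is bounded in terms of $|S|$ and the schema.

Write $f\approx_Sg$ if $f'$ and $g'$ conflict, where $f'$ and $g'$ have the $S$-types of $f$ and $g$ and share no value outside $S$. The choice of $f'$ and $g'$ does not matter, since any two such pairs differ by a permutation that fixes $S$. The relation is symmetric, and $f\approx_Sf$ is possible. A set $B$ of facts is \emph{$S$-quiet} if there are no $f,g\in B$, equal or not, with $f\approx_Sg$. We use two immediate consequences of the definition:
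\begin{itemize}
\item[(Q1)] If $\val(f)\subseteq S$ and $f$ conflicts with $g$, then $f\approx_Sg$.
\item[(Q2)] If $K\subseteq P\subseteq S$, $f\approx_Sg$, and $f$ has no value in $S\setminus P$, then $f\approx_Pg$.
\end{itemize}

\begin{definition}[\textbf{Wire}]
A \emph{wire} is a triple $(B,S_1,S_2)$, where $B$ is a database with $G_B$ connected, and $S_1,S_2\supseteq K$ are finite sets such that $B$ is $(S_1\cap S_2)$-quiet, but neither $S_1$-quiet nor $S_2$-quiet. \hfill$\blacksquare$
\end{definition}

For example, if both attributes of a binary relation $R$ are keys, then $(\{R(a,b)\},\{a\},\{b\})$ is a wire.

\subsection{The Approximable Side}

In this subsection we assume that $\Sigma$ has no wire.

\begin{lemma}\label{lem:common}
Let $B$ be a $P$-quiet database with at least two facts such that $G_B$ is connected. Then some value outside $P$ occurs in every fact of $B$.
\end{lemma}

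\begin{proof}
As there is no wire, the finite sets $S\supseteq P$ for which $B$ is not $S$-quiet are closed under intersection. By (Q1), they include $P\cup\val(f)$ for every $f\in B$. The intersection of these sets therefore differs from $P$.
\end{proof}

\begin{lemma}\label{lem:bounded}
$\Sigma$ is path-bounded.
\end{lemma}

\begin{proof}
Suppose not. Let $r\le d$ be the largest number such that there are arbitrarily long induced paths with $r$ values outside $K$ common to all their facts. Choose $\ell\ge2$ such that no induced path with $\ell$ facts has $r+1$ such values.

From a sufficiently long path with $r$ common values, cut out many pairwise separated subpaths $B$ with $\ell$ facts each. The sets $K\cup\val(B)$ have bounded size. By the sunflower lemma~\cite{ER}, many of them have the same pairwise intersection $P$. By the pigeonhole principle, two of the corresponding subpaths, $B$ and $B'$, differ by a permutation that fixes $P$ pointwise.

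Now $B$ and $B'$ are separated and share no value outside $P$, so $B$ is $P$-quiet. The $r$ common values lie in $P$, and Lemma~\ref{lem:common} gives a further value common to $B$. This contradicts the choice of $\ell$.
\end{proof}

Fix $t\ge2$ such that all conflict graphs are $P_t$-free. The next lemma plays the role that the partition into blocks and subblocks plays for LHS chains.

\begin{lemma}\label{lem:cover}
Given a database $D$ and a set $P\supseteq K$ with $|P|\le|K|+d$, we can list in polynomial time subsets of $D$ such that:
\begin{enumerate}
\item every consistent subset of $D$ is contained in one of them;
\item in the conflict graph of each, every component with at least two facts has a value outside $P$ that is common to all its facts.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=d(d+1)t$. For a sequence $\bar J=(J_0,\dots,J_q)$ of subsets of $D$, put $S_0=P$ and $S_{i+1}=S_i\cup\val(J_i)$. Call an $S_i$-type \emph{$i$-rich} if $J_i$ contains $d+1$ facts of this type, no two of which share a value outside $S_i$. Let $D_{\bar J}$ consist of the facts $f\in D$ such that, for every $0\le i\le q$:
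\begin{itemize}
\item[(a)] $f$ conflicts with no fact of $J_i$; and
\item[(b)] $f\in J_i$, or the $S_i$-type of $f$ is $i$-rich, or $f$ has a value in $S_{i+1}\setminus S_i$.
\end{itemize}

Let $I\subseteq D$ be consistent. Build $J_0,\dots,J_q$ in turn. For each $S_i$-type, greedily add to $J_i$ facts of $I$ of that type that pairwise share no value outside $S_i$. Stop when there are $d+1$ of them or no more can be added. If $f\in I\setminus J_i$ and its type is not $i$-rich, then $f$ shares a value outside $S_i$ with a fact of $J_i$. Hence $I\subseteq D_{\bar J}$. By induction on $i$, all the sets $J_i$ have size at most a constant $c$ that depends only on $\Sigma$ and the schema. We list $D_{\bar J}$ for all sequences of sets of size at most $c$. This gives (1).

Suppose that a component of some $D_{\bar J}$ violates (2). Take a fact $f_0$ in it and a neighbor of $f_0$. For each value of $f_0$ outside $P$, take a fact of the component that lacks this value. Joining all these facts to $f_0$ by shortest paths gives a connected set $B$ with $2\le|B|\le(d+1)t$ and no common value outside $P$.

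Since $|\val(B)|\le q$, there is an $i$ such that $\val(B)$ avoids $S_{i+1}\setminus S_i$. By (a), no fact of $B$ is in $J_i$, as each has a neighbor in $B$. By (b), all facts of $B$ have $i$-rich types. Let $f,g\in B$. Since $g$ has at most $d$ values, some $f'\in J_i$ of the $S_i$-type of $f$ shares no value outside $S_i$ with $g$. By (a), $f'$ does not conflict with $g$, so $f\not\approx_{S_i}g$. Thus $B$ is $S_i$-quiet. Lemma~\ref{lem:common} gives a common value outside $S_i\supseteq P$, a contradiction.
\end{proof}

\begin{proposition}\label{pro:build}
A repair circuit for $G_D$ can be constructed in polynomial time.
\end{proposition}

\begin{proof}
This is trivial if $|D|\le1$. Otherwise, apply Lemma~\ref{lem:cover} with $P$ consisting of $K$ and the values common to all facts of $D$. The optimum of $D$ is the maximum, over the listed subsets, of the sum of the optima of their components. Build circuits for the components recursively. Each call makes polynomially many calls. Every component with at least two facts has more common values outside $K$ than $D$ has, so the recursion has depth at most $d+1$.
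\end{proof}

\subsection{The Intractable Side}

We now assume that $\Sigma$ has a wire, and use it to embed arbitrary graphs.

Let $H$ be a simple bipartite graph with sides $1$ and $2$. Let $r\ge1$, and declare each side to be a \emph{star side} or a \emph{clique side}. The graph $H^*$ has a separate path with $r$ vertices for every edge of $H$. The first vertex of the path is attached to the endpoint on side $1$, and the last to the endpoint on side $2$, in the following sense. For a vertex $u$ on a clique side, the vertices attached to $u$ form a clique. For a vertex $u$ on a star side, they are all adjacent to one new vertex, the \emph{hub} of $u$. There are no other edges.

\begin{lemma}\label{lem:embed}
There are an $r\ge1$ and a declaration of the two sides such that, given $H$, we can construct in polynomial time a database whose conflict graph is $H^*$.
\end{lemma}

\begin{proof}
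Let $(B,S_1,S_2)$ be a wire, and let $P=S_1\cap S_2$. Let $T_i$ be the set of facts $f\in B$ such that $f\approx_{S_i}g$ for some $g\in B$. Both sets are nonempty. By (Q2), every fact of $T_i$ has a value in $S_i\setminus P$.

Take a shortest path $f_1,\dots,f_r$ in $G_B$ from $T_1$ to $T_2$. It is induced, only $f_1$ belongs to $T_1$, and only $f_r$ belongs to $T_2$. Every $f_j$ has a value outside $S_1$. Indeed, if $r=1$, this holds since $f_1\in T_2$. If $r\ge2$, then otherwise (Q1) would put two facts of the path into $T_1$. Symmetrically, every $f_j$ has a value outside $S_2$.

For an edge $e=uv$ with $u$ on side $1$, let $\rho_e$ fix $P$ and map every other value $a$ of $B$ to a new value:
\[
\rho_e(a)=\langle a,u\rangle\ \text{ if }a\in S_1,\qquad
\rho_e(a)=\langle a,v\rangle\ \text{ if }a\in S_2,\qquad
\rho_e(a)=\langle a,e\rangle\ \text{ otherwise.}
\]
Let $f,g\in B$ and $e\ne e'$. If $e$ and $e'$ are disjoint, then $\rho_e(f)$ and $\rho_{e'}(g)$ do not conflict, as $B$ is $P$-quiet. If $e$ and $e'$ share their endpoint on side $i$, then these facts conflict iff $f\approx_{S_i}g$.

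Include the facts $\rho_e(f_1),\dots,\rho_e(f_r)$ for every edge $e$. They are all distinct, since the values of $\rho_e(f_j)$ determine $e$. If $f_1\approx_{S_1}f_1$, declare side $1$ a clique side. Otherwise, declare it a star side, and choose $h\in B$ with $h\approx_{S_1}f_1$. As the hub of $u$, include $\rho_{e_u}(h)$, where $e_u$ is an auxiliary edge from $u$ to a new vertex. This fact has a value tagged with $u$, and none tagged with another vertex or an edge of $H$, so it differs from all other included facts. Treat side $2$ in the same way, using $f_r$. By the previous paragraph, the conflict graph is $H^*$.
\end{proof}

The hardness proof needs a fact about paths. Let $p_j$ be the number of maximal independent sets of the path with $j$ vertices. Then $p_0=p_1=1$, $p_2=2$, and $p_j=p_{j-2}+p_{j-3}$.

\begin{lemma}\label{lem:det}
Every infinite increasing arithmetic progression of integers contains arbitrarily large $j$ with $p_jp_{j-2}\ne p_{j-1}^2$.
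\end{lemma}

\begin{proof}
The irreducible polynomial $x^3-x-1$ has one root $\alpha_1>1$ and two roots $\alpha_2,\alpha_3$ of modulus less than $1$. We have $p_j=\sum_ic_i\alpha_i^j$, where the $c_i$ are conjugate, and hence all nonzero. Therefore
\[
p_jp_{j-2}-p_{j-1}^2=\sum_{i<k}c_ic_k(\alpha_i-\alpha_k)^2(\alpha_i\alpha_k)^{j-2}.
\]
Suppose that this vanishes on three consecutive terms of a progression with difference $q$. By Vandermonde's determinant, two of the numbers $(\alpha_i\alpha_k)^q$ are equal, so two distinct roots have the same $q$-th power. A Galois automorphism maps one of them to $\alpha_1$, which contradicts the moduli.
\end{proof}

\begin{proposition}\label{pro:hard}
$\Sigma$ is not path-bounded, and both conclusions of item (2) of Theorem~\ref{thm:class} hold.
\end{proposition}

\begin{proof}
Given a graph $F$, possibly with loops and parallel edges, let $H$ be obtained by replacing each edge with a path of $2k$ edges, where $k\ge2$. Place the vertices of $F$ on side $1$. In $H^*$, each edge of $F$ becomes a path with $\ell$ vertices, not counting hubs of vertices of $F$. As $k$ grows, $\ell$ runs through an increasing arithmetic progression. In particular, $\Sigma$ is not path-bounded.

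We may also give a vertex $u$ of $F$ \emph{extra} vertices. To obtain one, add a pendant edge at $u$ in $H$, and keep only the first vertex of its path, dropping any hub at the other end. We distinguish two cases.

\para{Side 1 is a star side.}
By Lemma~\ref{lem:det}, fix $k$ with $p_\ell p_{\ell-2}\ne p_{\ell-1}^2$. Give each vertex of $F$ one extra vertex. A maximal independent set contains either the hub or this extra vertex. Choosing the hub removes the first vertex of every incident path, while choosing the extra vertex imposes nothing on these paths. The number of repairs is thus
\[
\sum_{\sigma:V(F)\to\{0,1\}}\ \prod_{uv\in E(F)}p_{\ell-\sigma(u)-\sigma(v)} .
\]
This is the partition function of a fixed symmetric matrix of positive integers with rank $2$. Computing it is $\sharp$P-hard for every such matrix~\cite{BG}.

\para{Side 1 is a clique side.}
Let $a_i=p_{\ell-2-i}$, and fix $k$ with $a_0a_2\ne a_1^2$. Let $F$ be a $3$-regular graph with $\nu$ vertices, and give each of them $m\ge1$ extra vertices. A maximal independent set then contains exactly one vertex from the clique of each vertex of $F$. If $i$ of the two ends of a path are chosen, its interior can be completed in $a_i$ ways. The number of repairs is therefore a polynomial $\pi(m)$ of degree at most $\nu$, which we recover from $m=1,\dots,\nu+1$.

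Write $m=3\mu$. We can read $\pi(3\mu)$ as follows. Each vertex of $F$ selects one of its three edges. It then either chooses its end of that path, with weight $1$, or chooses no end, with weight $\mu$. An edge selected by no endpoint contributes $a_0$. An edge selected by one contributes $a_1+\mu a_0$, and an edge selected by both contributes $a_2+2\mu a_1+\mu^2a_0$. For $\mu=-a_1/a_0$, only the selections that form a perfect matching survive. Hence
\[
\pi(-3a_1/a_0)=\mathsf{pm}(F)\cdot(a_2-a_1^2/a_0)^{\nu/2}\cdot a_0^{\nu},
\]
where $\mathsf{pm}(F)$ is the number of perfect matchings of $F$. The other factors are nonzero, and computing $\mathsf{pm}$ on $3$-regular graphs is $\sharp$P-hard~\cite{DL}.

\medskip
Membership in $\sharp$P holds since repairs can be recognized in polynomial time.

For the size bound, let $k=2$, and let $F$ range over $3$-regular expanders, which have linear treewidth. Then $H^*$ has $O(|V(F)|)$ vertices, bounded degree, and $F$ as a minor. Korhonen~\cite{Kor} proved that a $(\max,+)$-circuit for maximum weight independent set, on any graph of treewidth $w$ and maximum degree $\Delta$, has size $2^{\Omega(w/\Delta)}$. This applies to repair circuits, since replacing each $x_v$ by $\max(x_v,0)$ makes them correct for all real weights.
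\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Lemma~\ref{lem:bounded} and Proposition~\ref{pro:hard}, $\Sigma$ is path-bounded iff it has no wire. Item (1) follows from Proposition~\ref{pro:build} and Theorem~\ref{thm:main}, and item (2) from Proposition~\ref{pro:hard}.

For item (3), run two procedures in parallel. The first enumerates all triples $(B,S_1,S_2)$ until it finds a wire. The second tests $t=1,2,\dots$ until it finds a $t$ such that no $t$ facts induce a path. Each test is finite, since it suffices to use $K$ and $dt$ further values. Exactly one of the procedures halts.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Under binary constraints, a pure dynamic program for optimal repairs is enough to sample repairs and to approximate relative frequencies (Theorem~\ref{thm:main}). For equality-based binary constraints, such programs of polynomial size exist exactly when induced paths have bounded length (Theorem~\ref{thm:class}). This condition extends LHS chains to constraints whose repairs are $\sharp$P-hard to count exactly.

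We leave the following questions open:
\begin{enumerate}
\item Which path-bounded sets admit exact counting in polynomial time, and which of the other sets admit an FPRAS?
\item Is there an analogue of Theorem~\ref{thm:class} for order comparisons? Example~\ref{ex:span} has long induced paths and small circuits, so the criterion must be different.
\item Does Theorem~\ref{thm:main} extend to constraints with three atoms?
\end{enumerate}

\end{document}
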